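\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\ws}[1]{\overline{\mathbf{w}}^*_{#1}}
\newcommand{\TE}{\mathrm{TE}}

\title{Memory--Accuracy Tradeoffs in Decentralized Time-Varying Optimization for Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that learns from streaming data tracks the minimizer of a temporally weighted loss. The curvature of this loss changes slowly, so it can be learned and reused, provided that it can be remembered. We study how the minimax tracking error depends on the number $S$ of bits that the network retains. The losses are smooth and strongly convex on $\R^d$, with condition number $\kappa$ and Lipschitz Hessians, and a message carries about one vector. We show that the error exceeds the limit set by propagation delay by a factor between $\min\{\sqrt\kappa,(d^2/S)^{1/8}\}$ and $\min\{\sqrt\kappa,d^2/S\}$, up to logarithms and powers of the network size. The upper bound says that a fraction $1/T$ of the memory needed for one Hessian costs only a factor $\mathcal O(T)$, whatever the spectrum. The lower bound holds for all algorithms, including those that have communicated for arbitrarily long and have unlimited local computation. On paths, rings and grids, the bounds determine the minimax error up to constants for both small and large memory, under uniform and discounted weights.
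\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, streaming data, tracking error, memory constraints, communication complexity.
\end{IEEEkeywords}

\section{Introduction}
Networked learning systems must update their models while data keep arriving, and only a few messages can be exchanged between arrivals. Time-varying optimization measures their performance by the \emph{tracking error} (TE), the distance from the current model to the current minimizer \cite{survey}.

Ul Abrar, Michelusi and Larsson \cite{single,source} model the objective as a temporally weighted average of all past losses. If the newest sample has weight $\delta_t$, the minimizer moves by at most a quantity of order $\sigma_t\propto\delta_t$ per step. For decentralized gradient descent (DGD) with $E$ iterations per step and $E$ small compared with $\kappa$, their per-agent bound is at best of order $\sigma_t\kappa/E$, plus a bias that does not vanish with $\delta_t$. They ask whether the streaming structure permits sharper guarantees than a generic drift model, and they defer memory constraints. Their subsequent paper \cite{journal} treats finite windows of samples for DGD and diffusion.

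These two questions are linked. Temporal weighting slows down the Hessian as well as the minimizer. Over time, the agents can assemble the Hessian and use it as a preconditioner, but storing it takes about $d^2$ numbers, whereas DGD stores $d$ per agent. We ask how much of this benefit is available with $S$ bits.

On a network of diameter $\Delta$ such as a path or grid, delay alone forces an error of order $\sigma_t\Delta/E$. Write the minimax TE as $\Psi\sigma_t\Delta/E$. Up to logarithms and powers of the network size, we prove for $S\le d^2$ that
\begin{align}
\min\{\sqrt\kappa,(d^2/S)^{1/8}\}\lesssim\Psi\lesssim\min\{\sqrt\kappa,d^2/S\}.
\label{eq:informal}
\end{align}
The upper bound (Theorem~\ref{thm:upper}) assumes no sparsity, low rank or similarity of the data. It stores a small table of residues, from which a Newton system can be solved with few further messages. The lower bound (Theorem~\ref{thm:lower}) shows that, for fixed $\kappa$ and large $d$, no algorithm with substantially subquadratic memory improves on accelerated gradient steps by more than a constant factor. We do not determine the exponent of $d^2/S$ between the two extremes.

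Earlier lower bounds of order $\sqrt\kappa$ concern first-order tracking under generic drift \cite{madden}, or distributed methods that obey a span condition and solve one problem from scratch \cite{AS,scaman}. Bit-complexity bounds \cite{AK,ghadiri} also concern a single problem, and the memory bounds of \cite{marsden} concern a single agent with a nonsmooth objective. Here the agents may already have exchanged all of their data. On the algorithmic side, quantized preconditioners \cite{alimisis} and Hessian learning \cite{fednl} reduce the dependence on $\kappa$ by storing a $d\times d$ matrix.

Several of our tools have precedents. Block projections give a tradeoff of Hellman's type \cite{hellman} for linear systems over finite fields \cite{eberly}. Their real counterpart \cite{PV} uses words whose length grows with the number of iterations, which cancels the saving in bits. Kelner's bit-complexity bound for linear systems \cite{kelner} prompted us to use exact arithmetic instead. The recursion \eqref{eq:lift} is Dixon's lifting \cite{dixon}, and we claim no novelty for it or for the shift that makes it inversion-free. The converse uses the alternating chain of \cite{AS}, a linear version of pointer chasing \cite{NW,NDP}, the link between concentration and coupling \cite{marton}, and the removal of advice by solving many instances \cite{CGLQ}.

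\paragraph*{Notation} Vectors and matrices are boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\mathcal O$, $\lesssim$ and $\asymp$ hide absolute constants only, except in \eqref{eq:informal}. A hypothesis $x\ll y$ means $x\le cy$ for a sufficiently small absolute constant $c>0$.

\section{System Model}
There are $N\ge2$ agents on a connected undirected graph of diameter $\Delta$. Let $D$ be the largest distance between two sets of $\lceil N/4\rceil$ agents each. Then $1\le D\le\Delta$, and $D\asymp\Delta$ on paths, rings and planar grids.

At the start of step $t\ge1$, agent $n$ receives a loss $\ell_{n,t}:\R^d\to\R$. As in \cite{source}, the target $\ws t$ minimizes
\begin{align*}
\Fbar_t(\mb w)\triangleq\sum_{i=1}^t\frac{a_i(t)}N\sum_{n=1}^N\ell_{n,i}(\mb w),
\qquad a_i(t)\triangleq\delta_t\gamma^{t-i},
\end{align*}
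where $\delta_t\triangleq1/\sum_{j=0}^{t-1}\gamma^j$. The weights are uniform for $\gamma=1$ and discounted for $0<\gamma<1$. Note that $\delta_t\ge\max\{1/t,1-\gamma\}$, and $\delta_t\le\delta_s\le(t/s)\delta_t$ for $s\le t$.

\begin{Ass}\label{ass:1}
Every loss satisfies $\mu\mb I\preceq\nabla^2\ell_{n,t}\preceq L\mb I$, and its Hessian is $\rho$-Lipschitz for some given $\rho\ge0$.
\end{Ass}
\begin{Ass}\label{ass:2}
The minimizer of every loss has norm at most $C$.
\end{Ass}
Apart from the Lipschitz Hessian, these are the assumptions of \cite{source}. Quadratic losses have $\rho=0$, and our lower bounds use only these. We take $\kappa\triangleq L/\mu\ge17$ and $d\ge5$.

Each step consists of $E$ synchronous rounds. Agent $n$ has a register of $S_n$ bits, with $\sum_nS_n\le S$. In a round, it broadcasts $B$ bits to its neighbors, receives their broadcasts, and rewrites its register. After the last round it outputs $\mb w_{n,t}$. These operations are arbitrary measurable maps. They may use the graph, the parameters, the clock, shared randomness, and \emph{all of the agent's own past losses}. Thus $S$ counts the state of the algorithm between rounds. Read-only local data and local computation are free.

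We study the per-agent minimax error
\begin{align*}
\TE^\star(t)\triangleq\inf_{\text{alg.}}\ \sup_{\text{streams}}
\Bigl(\frac1N\sum_{n=1}^N\mathbb E\|\mb w_{n,t}-\ws t\|^2\Bigr)^{1/2},
\end{align*}
where the stream is fixed in advance and satisfies both assumptions. The relevant radius, drift, precision and word length are
\begin{align*}
r\triangleq C\sqrt\kappa,\quad
\sigma_t\triangleq\kappa r\delta_t,\quad
\varepsilon\triangleq\frac{\delta_t}{\kappa Nd},\quad
p\triangleq\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil.
\end{align*}
Throughout, the objective is assumed to vary slowly:
\begin{align}
\kappa\delta_t\tau_0\Bigl(1+\frac{\rho r}\mu\Bigr)\ll1,
\qquad\tau_0\triangleq\Bigl\lceil\frac{\Delta(d+\kappa)}E\Bigr\rceil.
\label{eq:slow}
\end{align}
This holds for all large $t$ if the weights are uniform or $\gamma$ is close enough to one.

\section{Memory-Limited Tracking for Streaming Data}
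\subsection{Solving linear systems from a small table}
The main ingredient is a solver whose cost depends on conditioning only through the word length.

\begin{lemma}\label{lem:solver}
Let $2\le g\le d$ be an integer and let $R\ge10d$ be odd. Let $\mb A\succeq\mb I$ be a symmetric integer matrix with entries in $[-R,R]$, accessible through exact products with integer vectors in $[-R,R]^d$. Put $\mb K\triangleq\mb I+R\mb A$. There is a randomized algorithm that retains $\mathcal O(gd\log R)$ bits at all times and does the following.
\begin{enumerate}
\item It builds a table using $\mathcal O(d)$ products.
\item Given an integer vector $\mb b\in[-R,R]^d$, it uses $\mathcal O(d/g)$ products to return $\widehat{\mb x}$ with $\|\widehat{\mb x}-\mb K^{-1}\mb b\|\le R^{-3}$.
\end{enumerate}
Each solve fails with probability at most $3e^{-g/8}+2R^{-2}$, even if $\mb b$ depends on the table.
\end{lemma}

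We describe the solver here and prove the lemma in the Appendix. Write an integer vector as $\mb z=\sum_jR^j\mb z_j$, with digits whose entries lie in $(-R/2,R/2)$. Starting from $\mb e_0=\mb0$, let
\begin{equation}
\begin{aligned}
\mb y_j&=(\mb z_j+\mb e_j)\bmod R,\\
\mb e_{j+1}&=(\mb z_j+\mb e_j-\mb y_j)/R-\mb A\mb y_j,
\end{aligned}
\label{eq:lift}
\end{equation}
with residues in the same range. A \emph{pass} of $J$ iterations produces the digits of $\mb K^{-1}\mb z$ modulo $R^J$, at one product each. In general, these digits determine the real solution only when $J$ is of order $d$. The idea is to perturb $\mb b$ slightly, within a fixed $g$-dimensional subspace, so that the solution has a common denominator of only $\mathcal O(d/g)$ digits. A $g\times g$ table suffices to find the perturbation.

Set $h\triangleq\lceil12d/g\rceil$, $J\triangleq14h+66$, and
\begin{align*}
\Lambda\triangleq R^{2h+12},\quad Y\triangleq R^{4h+21},\quad Q\triangleq R^{5h+22}.
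\end{align*}
Draw and store $d\times g$ matrices $\mb U,\mb V$ with independent entries uniform on $\{1,\dots,R^7\}$. With $g$ passes, compute the table
\begin{align*}
\mb W\triangleq\mb U^\top\mb K^{-1}\mb V\bmod R^J.
\end{align*}
A \emph{candidate} is a pair $(q,\mb c)\in\Z\times\Z^g$ with $1\le q\le R^{2h}$ and $\|\mb c\|_\infty\le2R^{2h}$. It represents the vector $\mb z=q\Lambda\mb b-\mb V\mb c$. A solve takes three passes.
\begin{enumerate}
\item Compute $\mb s=\mb U^\top\mb K^{-1}\mb b\bmod R^J$. Search locally for a candidate such that $q\Lambda\mb s-\mb W\mb c$ is congruent modulo $R^J$ to a vector in $[-Y,Y]^g$.
\item Draw a fresh copy $\mb U'$ of $\mb U$ and compute $\mb U'^\top\mb K^{-1}\mb z\bmod R^J$. Identify each entry with a reduced fraction in $[-Y,Y]$ whose denominator is at most $Q$ and coprime to $R$. Let $o$ be the least common denominator, and put $Z=oq\Lambda$.
\item Run a pass on $o\mb z$. Keep only the digits with $ZR^{-6}\le R^j\le2ZR$, and return $\widehat{\mb x}=Z^{-1}\sum_{\text{kept }j}R^j\mb y_j$.
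\end{enumerate}
If a search fails or $o>Q$, the solver returns $\mb0$.

\subsection{The tracking algorithm}
Fix a breadth-first spanning tree. In a \emph{sweep}, the root sends a vector down the tree, each agent computes a fixed-point vector from it, and the exact sum is returned. A sweep takes at most $2\Delta$ rounds. Three processes take turns using the rounds. Each works in phases of fixed length, on the objective $\Fbar_s$ of the step $s$ at which its phase begins.

\emph{Anchor.} A phase performs $\lceil\kappa\rceil$ gradient steps of size $1/L$, one per sweep. Its latest output is called the anchor.

\emph{Table.} Each agent takes the Hessian of its own weighted loss at the anchor, multiplies it by $16d/\mu$, and rounds the entries to integers. It recomputes this matrix from its data when needed. Let $\mb A$ be the sum of these $N$ matrices, so that one sweep gives an exact product with $\mb A$. The root builds the table of Lemma~\ref{lem:solver}, with $R=2^{2p+5}+1$. The table represents the preconditioner $\mb P\triangleq\mu\mb K/(16dNR)$.

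\emph{Model.} A phase first projects the model $\mb v$ onto a ball of radius $r_0\asymp\sigma_t\tau_0$ around the anchor. It then takes the step $\mb v-\mb P^{-1}\nabla\Fbar_s(\mb v)$, using the latest complete table. If $\lceil2\sqrt\kappa\rceil$ Chebyshev iterations need fewer sweeps, it performs those instead.

The anchor and the model start at $\mb0$. At the end of a phase, they are projected onto $\{\|\mb w\|\le r\}$, rounded, and sent to all agents. Every agent outputs the latest model.

\section{Tracking Error Analysis}
We first record the drift bounds. The first two are essentially those of \cite{single,source}.
\begin{lemma}\label{lem:drift}
For $1\le s\le t$ and all $\mb w$, we have $\|\ws t\|\le r$ and
\begin{align*}
\|\ws t-\ws s\|&\le2\sigma_t(t-s),\\
\|\nabla^2\Fbar_t(\mb w)-\nabla^2\Fbar_s(\mb w)\|&\le L\delta_t(t-s).
\end{align*}
\end{lemma}
\begin{proof}
Normalize each loss to have minimum zero. Then $\frac\mu2\|\ws t\|^2\le\Fbar_t(\mb0)\le\frac L2C^2$. Next, $\Fbar_t=(1-\alpha)\Fbar_s+\alpha F$, where $\alpha\le\delta_t(t-s)$ and $F$ is a convex combination of losses. This gives the Hessian bound and $\|\nabla\Fbar_t(\ws s)\|\le2\alpha Lr$. Strong convexity gives the remaining bound.
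\end{proof}

\subsection{Achievable tracking error}
\begin{theorem}\label{thm:upper}
Assume \eqref{eq:slow}, $B\gg dp$ and $S\gg Ndp^2$. Then
\begin{align*}
\TE^\star(t)\lesssim\sigma_t\Bigl\lceil\frac{\Delta\Psi_+}E\Bigr\rceil,
\quad\Psi_+\triangleq\min\Bigl\{\sqrt\kappa,\Bigl\lceil\frac{d^2p}S\Bigr\rceil\Bigr\}.
\end{align*}
\end{theorem}
\noindent The proof is in the Appendix.

\begin{remark}
A low-rank correction of the identity cannot replace the table as a preconditioner. If a third of the eigenvalues equal $\mu$ and a third equal $L$, then a correction of rank below $d/3$ leaves the condition number at least $\kappa$. Our method has a computational price: the candidate search is exhaustive, and takes exponential local time.
\end{remark}

\subsection{A lower bound for all algorithms}
The registers may depend jointly on the data of all agents. The following game isolates this difficulty.

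Let $k\ge3$, and let $\mb O_1,\dots,\mb O_k$ be independent Haar rotations in $\mathrm{SO}(m)$. Alice holds those with odd index and Bob those with even index. Both know an $S$-bit string that is an arbitrary function of \emph{all} $k$ rotations. An independent uniform unit vector $\mb x_0$ is then announced. Put $\mb x_j\triangleq\mb O_j\mb x_{j-1}$. In each of $k-2$ stages, the parties simultaneously send messages of fixed length, using at most $b$ bits overall. A designated party then outputs a unit vector $\mb y$.

\begin{lemma}\label{lem:game}
If $b\ge k^2m$, $S\ge m$ and $k^4bS\ll m^3$, then every deterministic protocol has $\mathbb P(\mb y^\top\mb x_k\ge3/4)<1/2$.
\end{lemma}

We embed the game in a stream. Choose sets $\mathcal V_1,\mathcal V_2$ of $\lceil N/4\rceil$ agents at distance $D$. Put $\beta\triangleq(L-\mu)/4$ and $\lambda^2\triangleq\lceil N/4\rceil\beta/(N\mu)$, so that $1\le(\kappa-1)/16\le\lambda^2\le\kappa$. Write $\mb w=(u_1,u_2,\mb z_0,\dots,\mb z_k)$ with $\mb z_j\in\R^m$, padded with unused coordinates. Let $s_0=s_k=k^{-1/2}$ and $s_j=1$ otherwise. At every step, the agents in $\mathcal V_i$, $i=1,2$, receive
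\begin{align}
&\frac\mu2\|\mb w\|^2+\frac\beta2\Bigl(\frac{u_1}\lambda+(-1)^iu_2-C\Bigr)^2\nonumber\\
&\quad+\frac\beta2\sum_{\substack{1\le j\le k\\ j\equiv i\ (\mathrm{mod}\ 2)}}\|s_j\mb z_j-s_{j-1}\mb O_j\mb z_{j-1}\|^2.
\label{eq:hard}
\end{align}
All other agents receive $\frac\mu2\|\mb w\|^2$. During steps $t-\tau+1,\dots,t$, the term $\frac\beta2(u_1-\mb x_0^\top\mb z_0)^2$ is added to the losses of $\mathcal V_1$.

\begin{lemma}\label{lem:stream}
Let $k\ge2$, $\tau\ge1$ and $\kappa\delta_t\tau\le1$. This stream satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}. The blocks of $\ws t$ are $\mb z_j=y_j\mb x_j$, with deterministic scalars $y_j$ and $y_0\gtrsim\sigma_t\tau$. If $k\le\lambda/2$, then $y_k\ge y_0/2$.
\end{lemma}
\noindent Both lemmas are proved in the Appendix.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:slow}. For all $B$ and $S$,
\begin{align}
\TE^\star(t)\gtrsim\sigma_t\lfloor(D-1)/E\rfloor.
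\label{eq:delay}
\end{align}
Now let $B,S\ge d$ and define
\begin{align*}
\Psi_-\triangleq\min\Bigl\{\sqrt\kappa,\Bigl(\frac{d^3}{NDBS}\Bigr)^{1/8}\Bigr\}.
\end{align*}
If $\Psi_-\gg\max\{1,E/D\}$, then
\begin{align}
\TE^\star(t)\gtrsim\sigma_tD\Psi_-/E.
\label{eq:lower}
\end{align}
Both bounds hold already for quadratic losses.
\end{theorem}
\begin{proof}
We bound the mean-square error on a random stream, so we may fix the randomness of the algorithm. Each $\tau$ used below is at most $\tau_0$, so $\kappa\delta_t\tau\le1$ by \eqref{eq:slow}.

For \eqref{eq:delay}, we may assume $\tau=\lfloor(D-1)/E\rfloor\ge1$. Take $k=2$, $m=1$ and a uniform sign $\mb x_0$. The outputs of $\mathcal V_2$ at time $t$ do not depend on this sign. Hence a quarter of the agents have mean-square error at least $y_0^2$.

For \eqref{eq:lower}, let $k=\lfloor c\Psi_-\rfloor$ for a small constant $c$. Put $m=\lfloor(d-2)/(k+1)\rfloor$ and $\tau=\lfloor(k-2)D/E\rfloor$. The hypotheses give $3\le k\le\lambda/2$, $k^8\le d$, $m\asymp d/k$ and $\tau\asymp D\Psi_-/E$.

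Give Alice and Bob all registers at the end of step $t-\tau$. These do not depend on $\mb x_0$. Divide the remaining $\tau E$ rounds into $k-2$ consecutive blocks of at most $D$ rounds. In stage $j$, Alice sends the broadcasts of $\mathcal V_1$ in block $j$, and Bob sends those of $\mathcal V_2$.

Alice can compute her message. She knows every loss outside $\mathcal V_2$, and every broadcast of $\mathcal V_2$ before block $j$. By induction over rounds, these determine the first $i$ broadcasts in block $j$ of any agent at distance at least $i$ from $\mathcal V_2$. The same argument applies to Bob. After the last stage, each agent's output can be computed by one of the two parties.

This protocol uses at most $b=kDNB\ge k^2m$ bits, and $k^4bS\le c^8d^3/k^3\ll m^3$. Fix an agent, and let $\mb y$ be the direction of the $\mb z_k$-block of its output (any direction if that block is zero). By Lemma~\ref{lem:game}, $\mb y^\top\mb x_k<3/4$ with probability above $1/2$. In that case its squared error is at least $\frac7{16}y_k^2$. Lemma~\ref{lem:stream} completes the proof.
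\end{proof}

\begin{remark}
Bound \eqref{eq:lower} also applies to two agents and to complete graphs, where $D=1$. Its proof uses the memory limit at a single instant, and allows unlimited communication before that instant.
\end{remark}

\subsection{Specialization to uniform and discounted weights}
Suppose that $D\asymp\Delta$, $E<D$, $S\gg Ndp^2$, and $B$ is a large constant multiple of $dp$. Since $\lfloor(D-1)/E\rfloor\ge D/(4E)$, the two theorems give $\TE^\star(t)=\Psi\sigma_t\Delta/E$, where
\begin{equation}
\begin{aligned}
\Psi&\gtrsim\min\Bigl\{\sqrt\kappa,\ 1+\Bigl(\frac{d^2}{N\Delta pS}\Bigr)^{1/8}\Bigr\},\\
\Psi&\lesssim\min\Bigl\{\sqrt\kappa,\ 1+\frac{d^2p}S\Bigr\}.
\end{aligned}
\label{eq:law}
\end{equation}
This is the precise form of \eqref{eq:informal}.

\subsubsection{Uniform weights}
Here $\delta_t=1/t$, and \eqref{eq:slow} holds for $t\ge t_0\asymp\kappa\tau_0(1+\rho r/\mu)$. For such $t$, \eqref{eq:law} yields
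\begin{align}
\TE^\star(t)\asymp\frac{C\Delta}{Et}\times
\begin{cases}
\kappa^{2},&S\le d^2/(\kappa^4N\Delta p),\\
\kappa^{3/2},&S\ge d^2p.
\end{cases}
\label{eq:uniform}
\end{align}
The first range is nonempty when $d\gg\kappa^4N^2\Delta p^3$, so it is a high-dimensional regime. Neither range has a bias floor.

\subsubsection{Exponentially discounted weights}
For $t\ge1/(1-\gamma)$ we have $1-\gamma\le\delta_t\le2(1-\gamma)$. If also $1/(1-\gamma)\ge2t_0$, then \eqref{eq:uniform} holds with $1/t$ replaced by $1-\gamma$. The algorithm needs $\delta_t$ only up to a constant factor. Hence one algorithm, with a fixed word length, attains the upper bound for all such $t$.

\section{Conclusion}
The benefit of slowly varying curvature is governed by the ratio $d^2/S$. When this ratio is large compared with a power of $\kappa$, accelerated gradient steps are order-optimal among all algorithms. When it is small, the cost of conditioning is replaced by a power of the ratio itself, and with quadratic memory only propagation delay remains. Two questions are left open: the exact exponent between $1/8$ and $1$ in \eqref{eq:law}, and whether the upper bound can be attained with polynomial local computation.

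\appendix
\begin{proof}[Proof of Lemma~\ref{lem:solver}]
\emph{Passes.} Induction on \eqref{eq:lift} gives $\|\mb e_j\|_\infty\le R^3$ and
\begin{align*}
\sum_{i<j}R^i\mb z_i=\mb K\sum_{i<j}R^i\mb y_i+R^j\mb e_j.
\end{align*}
Since $\det\mb K\equiv1\pmod R$, the denominators of $\mb K^{-1}$ are coprime to $R$, and $\sum_{i<J}R^i\mb y_i\equiv\mb K^{-1}\mb z\pmod{R^J}$.

A pass retains the carry $\mb e_j$ and either $g$ accumulators of $J$ digits or at most eight digit vectors. The input digits are recomputed from $\mb b,\mb V,q,\mb c,o$. As $J=\mathcal O(d/g)$, these objects, the random matrices and the table occupy $\mathcal O(gd)$ digits. The table takes $gJ$ products and a solve takes $3J$.

\emph{Sizes.} We have $R\mb I\preceq\mb K\preceq R^3\mb I$ and $\|\mb V\|\le dR^7$. Hence every candidate satisfies
\begin{align}
\Bigl\|\frac{\mb K^{-1}\mb z}{q\Lambda}-\mb K^{-1}\mb b\Bigr\|
\le\frac{dR^7\cdot2\sqrt dR^{2h}}{R\Lambda}\le R^{-4}.
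\label{eq:cand}
\end{align}
It follows that $\|\mb K^{-1}\mb z\|\le q\Lambda R$, and that $|\mb u^\top\mb K^{-1}\mb z|\le Y$ for all $\mb u\in\{1,\dots,R^7\}^d$.

\emph{Random classes.} Let $\Gamma\triangleq\Z^d/\mb K\Z^d$, a group of order at most $R^{3d}$. The tiles $\mb K(\mb n+[0,1)^d)$, $\mb n\in\Z^d$, have $\ell_\infty$-diameter at most $R^3$. Each contains exactly one representative of every class. Except with probability $2dR^{-4}\le R^{-3}$, a random column lies in a tile whose integer points all belong to $\{1,\dots,R^7\}^d$. Given this event, its class is uniform. At a total cost of $R^{-2}$ in probability, we may therefore treat the classes of the $3g$ columns as independent and uniform. The bad events below depend on these columns only through their classes.

\emph{Some candidate passes the test.} Say that $x\in\Gamma$ is \emph{covered} by $v_1,\dots,v_j$ if $qx=\sum_{i\le j}c_iv_i$ for some $1\le q\le R^h$ and $|c_i|\le R^h$. Let $v_1,\dots,v_g$ be the classes of the columns of $\mb V$.

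Any $n\ge g/4$ elements of $\Gamma$ satisfy a nontrivial relation with coefficients bounded by $R^h$, because $(R^h+1)^n>|\Gamma|$. The last element with a nonzero coefficient is covered by the earlier ones. Thus fewer than $g/4$ of the $v_j$ are not covered by their predecessors.

Let $\pi_j$ be the fraction of $\Gamma$ not covered by $v_1,\dots,v_j$. It is nonincreasing in $j$. Let $I_j$ indicate that $v_j$ is not covered by its predecessors or that $\pi_{j-1}<1/2$. Each $I_j$ has conditional mean at least $1/2$, while $\pi_g\ge1/2$ forces $\sum_jI_j<g/4$. By the Azuma--Hoeffding inequality, $\mathbb P(\pi_g\ge1/2)\le e^{-g/8}$.

If $\pi_g<1/2$, every element of $\Gamma$ is a difference of two covered elements. Apply this to the class of $\Lambda\mb b$ and cross-multiply the two relations. This gives, for every $\mb b$, a candidate for which $\mb K^{-1}\mb z$ is integral. It passes the test, since $q\Lambda\mb s-\mb W\mb c\equiv\mb U^\top\mb K^{-1}\mb z$.

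\emph{Every passing candidate has a small denominator.} Let the class $x$ of $\mb z$ have order $o_x$. This is the least common denominator of $\mb K^{-1}\mb z$. Write
\begin{align*}
\mb u^\top\mb K^{-1}\mb z=\alpha/o_x+n,\qquad\alpha\in\{0,\dots,o_x-1\},\ n\in\Z.
\end{align*}
By symmetry of $\mb K$, $\alpha$ depends only on $x$ and the class of $\mb u$. The map $\mb u\mapsto\alpha$ is a homomorphism onto $\Z/o_x\Z$, so $\alpha$ is uniform for a uniform class.

For a candidate, $|n|\le Y$. Passing the test thus requires, for each column of $\mb U$, that $\alpha\equiv o_xn'\pmod{R^J}$ for some integer $|n'|\le2Y$. If $o_x>Q$, this has probability at most
\begin{align*}
(4Y+1)(R^{-J}+1/o_x)\le10Y/Q\le R^{-h}
\end{align*}
per column. Take a union bound over $x\in\Gamma$. Except with probability $R^{3d-hg}\le R^{-9d}$, every passing candidate, for every $\mb b$, has $o_x\le Q$.

\emph{Recovery.} Two fractions in $[-Y,Y]$ with denominators at most $Q$ that agree modulo $R^J>2Q^2Y$ are equal. So the second pass recovers $\mb U'^\top\mb K^{-1}\mb z$ exactly. Since $\mb U'$ is fresh, $o=o_x$ unless $g$ uniform elements fail to generate $\Z/o_x\Z$. This has probability at most $\sum_{n\text{ prime}}n^{-g}\le2^{1-g}$.

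Now $\mb K^{-1}(o\mb z)$ is integral, with entries bounded by $ZR<R^J/2$. The third pass therefore gives its exact digits. Those with $R^j>2ZR$ vanish. The discarded low digits change each entry by at most $ZR^{-5}$. Together with \eqref{eq:cand}, this bounds the error by $2R^{-4}\le R^{-3}$. Adding the failure probabilities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{From contraction to tracking.} Let $t'\le t$. Consider a process with phases of $\tau$ steps and iterates of norm at most $2r$. Suppose each phase beginning at a step $s\in[t'-1/(2\delta_{t'}),t']$ maps $\mb v$ to $\mb v^+$ with
\begin{align}
\|\mb v^+-\ws s\|\le\tfrac12\|\mb v-\ws s\|+\mathcal O(r\varepsilon).
\label{eq:contract}
\end{align}
By Lemma~\ref{lem:drift},
\begin{align*}
\|\mb v^+-\ws{t'}\|\le\tfrac12\|\mb v-\ws{t'}\|+3\sigma_{t'}(t'-s)+\mathcal O(r\varepsilon).
\end{align*}
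At least $1/(2\tau\delta_{t'})-2$ such phases end by time $t'$. Unrolling, the error at time $t'$ is
\begin{align}
\mathcal O\bigl(\sigma_{t'}\tau+r\varepsilon+r2^{-1/(2\tau\delta_{t'})}\bigr)=\mathcal O(\sigma_{t'}\tau).
\label{eq:phase}
\end{align}

\emph{Anchor.} A gradient step contracts by $1-1/\kappa$. With $\mathcal O(p)$-bit words, its rounding error is at most $r\varepsilon/\kappa$. Hence every anchor phase satisfies \eqref{eq:contract}. On $\mathcal I\triangleq[t-3/(4\delta_t),t]$ we have $\delta_s\le4\delta_t$. By \eqref{eq:phase}, we can fix the constant in $r_0$ so that the anchor in use at any $s\in\mathcal I$ is within $r_0$ of $\ws s$. Condition \eqref{eq:slow} gives
\begin{align}
\rho r_0+L\delta_t\tau_0\ll\mu.
\label{eq:local}
\end{align}
Now consider a model phase beginning at $s\ge t-1/(2\delta_t)$. Its initial projection does not increase $\|\mb v-\ws s\|$, and leaves it at most $2r_0$. We verify \eqref{eq:contract} for both kinds of phase.

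\emph{Preconditioned step.} The table in use was begun at a step $s'=s-\mathcal O(\tau_0)$, which lies in $\mathcal I$ by \eqref{eq:slow}. Its anchor $\mb v'$ is thus within $\mathcal O(r_0)$ of $\ws s$. Entrywise rounding and the term $\mb I$ in $\mb K$ give $\|\mb P-\nabla^2\Fbar_{s'}(\mb v')\|\le\mu/16$.

Write $\nabla\Fbar_s(\mb v)=\mb H(\mb v-\ws s)$, where $\mb H$ is the average Hessian on the segment. By Lemma~\ref{lem:drift} and \eqref{eq:local}, $\|\mb P-\mb H\|\le\mu/3$. Hence $\|\mb P^{-1}\|\le3/(2\mu)$ and $\|\mb I-\mb P^{-1}\mb H\|\le1/2$.

Each agent rounds its share of the gradient to multiples of $\mu r\varepsilon/(dN)$. In these units the sum is an integer vector $\mb b$. The entries of $\mb b$ and $\mb A$ are bounded by $32/\varepsilon^2\le R$. The rounding changes the step by $\mathcal O(r\varepsilon)$, and a successful solve adds at most $16r\varepsilon R^{-2}$. This proves \eqref{eq:contract}.

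\emph{Chebyshev iterations.} Let $x=(\kappa+1)/(\kappa-1)$, and let $T_i$ be the value at $x$ of the $i$-th Chebyshev polynomial. Put $G(\mb w)=x\mb w-2\nabla\Fbar_s(\mb w)/(L-\mu)$. The iteration is $\mb v_0=\mb v$, $T_1\mb v_1=G(\mb v_0)$ and
\begin{align*}
T_{i+1}\mb v_{i+1}=2T_iG(\mb v_i)-T_{i-1}\mb v_{i-1}.
\end{align*}
Linearize the gradient at $\ws s$. The vectors $T_i(\mb v_i-\ws s)$ then obey the Chebyshev recursion in a symmetric matrix of norm at most one. So the $i$-th error is at most $e_0/T_i$, where $e_0=\|\mb v-\ws s\|$. For $j=\lceil2\sqrt\kappa\rceil$ we have $T_j\ge1+j^2(x-1)\ge8$.

A perturbation of one iterate propagates through polynomials of the second kind, and is amplified by at most $j$. Put $\bar e=e_0+r\varepsilon=\mathcal O(r_0)$. While the errors are at most $2\bar e$, the nonlinearity perturbs each iterate by $\mathcal O(\rho\bar e^2/L)$. Its total effect is $\mathcal O(\rho\bar e^2/\mu)\le\bar e/8$, by \eqref{eq:local}. With $\mathcal O(p)$-bit words, rounding contributes at most $r\varepsilon/8$. By induction, the errors do stay below $2\bar e$, and \eqref{eq:contract} follows.

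\emph{Resources.} Each agent stores and sends $\mathcal O(dp)$ bits. The root also holds at most three tables: one in use, the latest complete one, and one under construction. Let $c_1$ be a large constant. If $S\ge c_1d^2p$, the root instead reads $\mb A$ in $d$ sweeps, stores it, and solves locally. Otherwise take $g=\lfloor S/(c_1dp)\rfloor$, so that $24p\le g\le d$.

In all cases, a model phase needs $\mathcal O(\Psi_+)$ sweeps, hence $\mathcal O(\lceil\Delta\Psi_+/E\rceil)$ steps. At most $1/\delta_t\le1/\varepsilon$ solves enter \eqref{eq:phase}, and each fails with probability $\mathcal O(\varepsilon^3)$. The error never exceeds $3r$, so failures add $\mathcal O(r^2\varepsilon^2)$ to its mean square. The theorem follows from \eqref{eq:phase} with $t'=t$.
\end{proof}

To prove Lemma~\ref{lem:game}, we first treat prior knowledge of product form. A \emph{rectangle} is a product of a set of Alice's inputs and a set of Bob's inputs. The inputs that produce a given transcript of a deterministic protocol form a rectangle.

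\begin{lemma}\label{lem:rect}
Let $k^3\ll m$ and $b\le K\ll m^2/k^2$. Play the game without the $S$-bit string, with the inputs conditioned on a fixed rectangle $\mathcal R$ of Haar measure at least $2^{-K}$. Then $\mathbb P(\mb y^\top\mb x_k\ge1/2)\le2^{-c_0m/k^2}$ for an absolute constant $c_0\in(0,1]$.
\end{lemma}
\begin{proof}
We use two published facts. First, for $m\ge3$, a $1$-Lipschitz function $f$ on $(\mathrm{SO}(m),\|\cdot\|_F)$, or on the unit sphere of $\R^m$, satisfies $\mathbb P(f\ge\mathbb Ef+u)\le e^{-cmu^2}$ under the uniform law \cite[Ch.~5]{meckes}. Second, let $\nu,\nu'$ be laws on a compact metric space. Suppose $\nu(\mathcal A)\le\nu'(\mathcal A^\varrho)+\eta$ for every closed $\mathcal A$, where $\mathcal A^\varrho$ is its closed $\varrho$-neighborhood. Then $\nu$ and $\nu'$ have a coupling under which the distance exceeds $\varrho$ with probability at most $\eta$ \cite{strassen}.

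\emph{Conditional laws.} Let $\Pi_j$ be the transcript of stages $1,\dots,j$, where stages outside $1,\dots,k-2$ are empty. Call the party that has $\mb O_j$ the holder, and let $\mathcal X_j$ be the whole input of the other party. Let $\mathcal D_j$ consist of $\mb x_0$, $\Pi_{j-2}$, the holder's message in stage $j-1$, and the holder's rotations of index below $j$.

Given $\mathcal D_j$, consider the values of the holder's remaining rotations for which its input lies in its side of $\mathcal R$ and produces its messages through stage $j-1$. Let $\theta_j$ be the Haar measure of this set, and let $\nu_j$ be the law of $\mb O_j$ under Haar measure conditioned on it. By the rectangle property, $\nu_j$ is the conditional law of $\mb O_j$ given $(\mathcal D_j,\mathcal X_j)$. Its density is at most $1/\theta_j$. Summing over the at most $2^K$ transcripts and dividing by the measure of $\mathcal R$ gives
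\begin{align*}
\mathbb P(\theta_j<2^{-2K-m})\le2^{-m}.
\end{align*}

\emph{Coupling.} Suppose $\theta_j\ge2^{-2K-m}$. A closed set $\mathcal A$ with $\nu_j(\mathcal A)>2^{-m}$ has Haar measure at least $2^{-2K-2m}$. Apply concentration to both tails of the distance from $\mathcal A$. For some $\varrho\asymp\sqrt{(K+m)/m}$, this shows that $\mathcal A^\varrho$ has Haar measure at least $1-2^{-m}$. We can therefore couple $\mb O_j\sim\nu_j$ with a Haar rotation $\mb O'_j$ so that
\begin{align*}
\mathbb P(\|\mb O_j-\mb O'_j\|_F>\varrho)\le2^{-m}.
\end{align*}
The admissible couplings form a compact set with closed graph in $\nu_j$, so one can be selected as a measurable function of $\nu_j$. If $\theta_j<2^{-2K-m}$, use the independent coupling. Realize $\mb O'_j$ as a function of $\mathcal D_j$, $\mb O_j$ and an independent seed $\omega_j$. Then $\mb O'_j$ is Haar and independent of
\begin{align*}
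\mathcal F_j\triangleq\sigma\bigl(\mathcal D_j,\mathcal X_j,(\omega_i)_{i\ne j}\bigr).
\end{align*}

\emph{A comparison chain.} Put $\mb x'_0=\mb x_0$ and $\mb x'_j=\mb O'_j\mb x'_{j-1}$. The field $\mathcal F_j$ determines $\Pi_{j-1}$ and $\mb O_1,\dots,\mb O_{j-1}$, and hence $\mb x'_{j-1}$. Thus $\mb x'_j$ is uniform and independent of $\mathcal F_j$. For $j<k$, the same field determines $\mathcal D_{j+1}$, $\mb O_{j+1}$ and $\omega_{j+1}$. So $\mb x'_j$ is independent of $\mb O_{j+1}-\mb O'_{j+1}$. This also holds for $j=0$, because $\theta_1$ and $\nu_1$ do not depend on $\mb x_0$. For every $i\le k$,
\begin{align*}
\|\mb x_i-\mb x'_i\|\le\sum_{j=1}^k\|(\mb O_j-\mb O'_j)\mb x'_{j-1}\|.
\end{align*}
Condition on a difference $\mb O_j-\mb O'_j$ of Frobenius norm at most $\varrho$. The $j$-th term is then a $2$-Lipschitz function of a uniform unit vector, with mean at most $\varrho/\sqrt m\le1/(8k)$. Hence the sum is at most $1/4$, except with probability $k(2^{1-m}+e^{-c'm/k^2})$.

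\emph{The output.} If the designated party does not hold $\mb O_k$, then $\mb y$ is $\mathcal F_k$-measurable. So $\mb y^\top\mb x'_k<1/4$ except with probability $e^{-cm/16}$. If it does hold $\mb O_k$, then $\mb O_k^\top\mb y$ is $\mathcal F_{k-1}$-measurable. In that case, use $\mb y^\top\mb x_k=(\mb O_k^\top\mb y)^\top\mb x_{k-1}$ and argue with $\mb x'_{k-1}$. Since $k^3\ll m$, the exceptional probabilities sum to at most $2^{-c_0m/k^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
The hypotheses imply $k^6\ll m$. Append the following check to the protocol. The parties compute $\mb x_1,\dots,\mb x_k$ in turn, rounding each result to a $1/(8k)$-net of the sphere of size at most $(1+16k)^m$ and announcing it. The last vector $\widetilde{\mb x}_k$ is within $1/8$ of $\mb x_k$. The designated party announces that it \emph{accepts} if $\mb y^\top\widetilde{\mb x}_k\ge5/8$. A checked run uses at most $4b$ bits. Acceptance follows from $\mb y^\top\mb x_k\ge3/4$, and implies $\mb y^\top\mb x_k\ge1/2$.

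Suppose the lemma is false. Perform $n=\lceil2Sk^2/(c_0m)\rceil\ge2$ checked runs on the same rotations, with independent starting vectors. By Jensen's inequality, all runs accept with probability at least $2^{-n}$. Hence there is a \emph{fixed} $S$-bit string for which all runs accept with probability at least $2^{-n-S}$. Use this string on every input, and let $P_i$ be the probability that the first $i$ runs accept.

Set $K=4bn+2n+S+1$. Then $K\lesssim bSk^2/m\ll m^2/k^2$. Given the first $i-1$ starting vectors, the transcripts of those runs partition the inputs into at most $2^{4bn}$ rectangles. The earlier acceptances are constant on each rectangle. Rectangles of measure below $2^{-K}$ have total measure at most $2^{-2n-S-1}$. On each of the others, Lemma~\ref{lem:rect} applies to run $i$. With $\eta=2^{-c_0m/k^2}\le1/16$, we obtain
\begin{align*}
P_i\le\eta P_{i-1}+2^{-2n-S-1}.
\end{align*}
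Our choices give $\eta^{n/2}\le2^{-S}$ and $\eta^{n/2}\le2^{-2n}$. Therefore
\begin{align*}
P_n\le\eta^n+2^{-2n-S}\le2^{1-2n-S}<2^{-n-S},
\end{align*}
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stream}]
The squares multiplied by $\beta/2$ in \eqref{eq:hard} involve disjoint variables, and contribute at most $2\beta\mb I$ to the Hessian. The added term contributes at most $2\beta\mb I$ more. This gives Assumption~\ref{ass:1}. Each loss is at least $\frac\mu2\|\mb w\|^2$, and equals $\frac\mu2C^2$ at a point whose only nonzero coordinate is $u_2=\pm C$. This gives Assumption~\ref{ass:2}.

Let $\alpha$ be the total weight of the last $\tau$ steps. Since $\gamma^j\ge1-j\delta_t$ and $\tau\delta_t\le1$, we have $\tau\delta_t/2\le\alpha\le\tau\delta_t$. In particular, $\lambda^2\alpha\le1$.

The substitution $\mb z_j=\mb O_j\cdots\mb O_1\mb z'_j$ removes the rotations from $\Fbar_t$. At the minimum, $u_2$ and the components of $\mb z'_j$ orthogonal to $\mb x_0$ vanish. Thus $\mb z_j=y_j\mb x_j$. With $\xi_j=s_jy_j$, the remaining variables minimize
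\begin{align*}
&3\bigl(u_1-\tfrac23\lambda C\bigr)^2+\lambda^2\alpha(u_1-y_0)^2+y_0^2\\
&\qquad+\sum_{j=1}^k\bigl[y_j^2+\lambda^2(\xi_j-\xi_{j-1})^2\bigr].
\end{align*}
For fixed $y_0$, the minimum of the last sum is $\zeta y_0^2$ for some $\zeta\in[0,2]$, as the choice $\xi_j=\xi_0$ shows. Minimizing over $u_1$ and $y_0$ gives
\begin{align*}
y_0=\frac{2\lambda C/3}{1+(1+\zeta)\bigl(\frac13+\frac1{\lambda^2\alpha}\bigr)}
\ge\frac2{15}\lambda^3C\alpha\gtrsim\sigma_t\tau.
\end{align*}
Clipping each $\xi_j$ to $[0,\xi_0]$ cannot increase the sum, so $0\le\xi_j\le\xi_0$ at the minimum. Adding the optimality conditions for $\xi_j,\dots,\xi_k$ yields
\begin{align*}
\lambda^2(\xi_{j-1}-\xi_j)=\sum_{i\ge j}\xi_i/s_i^2\le2k\xi_0.
\end{align*}
If $k\le\lambda/2$, then $\xi_0-\xi_k\le2k^2\xi_0/\lambda^2\le\xi_0/2$. Since $s_0=s_k$, this gives $y_k\ge y_0/2$.
\end{proof}

\end{document}
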